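# Minimax classification from positive and unlabeled data under large shifts of the class prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification from positive and unlabeled data (PUC) when the likelihoods are invariant, both class priors are unknown, and the prior of the negative class may grow by a factor $k$ between training and measurement. The learner has $n$ labeled positives and as many unlabeled samples as it wishes. We assume that positives are the majority in training and that one point of the domain is known to be positive. For every class of posterior functions, we determine the distribution-free minimax error up to factors polylogarithmic in $kn$ and an additive $1/n$. It is the largest cost-weighted Bayes error of the mean of a random member of the class that is sub-Gaussian at scale $n^{-1/2}$. For classes that are closed under lowering the negative prior, including all concept classes, we deduce that the error is at most $\sqrt k$ times the minimax error for $n$ fully labeled samples, to the same precision. The factor $\sqrt k$ is attained: a class of VC dimension $d$ has minimax error $(d+k\sqrt d)/n$ for $n\ge kd$, up to logarithms, while full labels give $O((d+k)/n)$. The results concern total error, and our classifier is not computationally efficient.

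**Keywords:** Classification from positive and unlabeled data, class prior shift, likelihood invariance, minimax error, sub-Gaussian concentration

## 1. Introduction

A sensor can often be run on background alone, but seldom on pure targets. In the single molecule measurement of Yoshida, Washio, Ohshiro and Taniguchi [18], twenty noise pulses form the labeled positive set $D_P$. A longer run, which mixes noise with target molecules, forms the unlabeled set $D_U$. The device fixes the likelihoods $p_P(x)=p(x|Y=P)$ and $p_N(x)=p(x|Y=N)$, while the proportions of the classes change. Unlabeled training samples and later measurements therefore follow

$$p_D=\pi_Dp_P+(1-\pi_D)p_N,\qquad p_M=\pi_Mp_P+(1-\pi_M)p_N,$$

with unknown $\pi_D$ and $\pi_M$.

Yoshida et al. observed that the maximum likelihood rule can be written as $p_P(x)\ge p_D(x)$, which involves neither prior. They also proposed an iteration, EL-PUC, that uses a massive $D_U$ to improve the estimate of $p_P$. Their experiments single out two difficult conditions, namely few labeled positives and a dominant positive prior. When the two occur together, the negatives leave only a faint trace in the training data, although they may be the majority in a later measurement.

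This raises two questions. First, how accurate can any PUC be under these conditions, for a given model of the sensor? Second, how much is lost by having no negative labels? Let $k$ bound the factor by which the negative prior can grow, and let $n=|D_P|$. For separable classes of VC dimension $d$, known results place the error between about $d/n$ and $kd/n$. They do not say where a given class lies in this range.

This paper makes the following contributions. Throughout, positives are the majority in training, one point is known to be positive, and the error is the worst case over marginal distributions.

1. We define a profile $\gamma(t)$ for an arbitrary class of posterior functions, allowing overlapping likelihoods. Its definition mentions neither samples nor learners. For $0<\varepsilon\le1/2$ and $L=\log(k/\varepsilon)$, the minimax error $R(n)$ satisfies
$$\frac{\gamma(CnL)-\varepsilon}{C\log k}\le R(n)\le72\,\gamma\Big(\frac{n}{CL^2}\Big)+\varepsilon$$
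with an absolute constant $C$ (Theorems 1 and 2).
2. The upper bound is attained by a PUC that knows neither class prior and classifies each measured sample on its own. A polynomially large $D_U$ suffices.
3. If the class is closed under lowering the negative prior, the absence of negative labels costs at most a factor $\sqrt k$, up to logarithms and an additive $1/n$ (Theorem 3).
4. Three concept classes of the same VC dimension have errors $d/n$, $(d+k\sqrt d)/n$ and $kd/n$ for $n\ge kd$, up to logarithms. The second shows that the factor $\sqrt k$ is optimal (Theorem 4).

## 2. Problem setting

Let $\mathcal X$ be a countable domain. Countability avoids questions of measurability, and no bound depends on the size of $\mathcal X$. Logarithms are natural, and $C$ denotes absolute constants that may differ between occurrences.

An *instance* consists of a distribution $p_D$ and a posterior function $\eta(x)=p_D(Y=N|x)$. Thus $\pi_Dp_P=(1-\eta)p_D$ and $(1-\pi_D)p_N=\eta p_D$. The sets $D_P$ and $D_U$ are independent i.i.d. samples from $p_P$ and $p_D$, with $|D_P|=n\ge1$. A classifier $h:\mathcal X\to[0,1]$ gives the probability of predicting $N$.

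Fix $k\ge2$. For a finite measure $Q$, define the cost-weighted loss and its minimum over $h$:

$$\ell_Q(h,\eta)=\int\{k\eta(1-h)+(1-\eta)h\}\,dQ,\qquad B_Q(\eta)=\int\min\{k\eta,1-\eta\}\,dQ.\tag{1}$$

When $Q=p_D$ and $1-\pi_D=1/(k+1)$, the maximum likelihood rule of [18] attains this minimum.

The sensor is modeled by a nonempty class $\mathcal G$ of functions $\mathcal X\to[0,1]$ and a number $\beta\ge0$.

**Assumption 1.** Training and measurement share $p_P$ and $p_N$. The priors satisfy $\pi_D\ge1/2$ and $1-\pi_M\le k(1-\pi_D)$. □

**Assumption 2.** $\eta\in\mathcal G$ and $B_{p_D}(\eta)\le\beta$. All functions in $\mathcal G$ vanish at some fixed point $x_0$. □

If $\pi_D<1/2$, the negative prior cannot even double, so Assumption 1 covers all cases in which it can grow greatly. If $1-\pi_D\ge1/k$, every $\pi_M\in[0,1]$ is allowed. The number $\beta$ bounds the overlap of the likelihoods. A *concept class* is the case in which $\mathcal G$ consists of indicator functions and $\beta=0$. The point $x_0$ may be thought of as a blank reading. It is used only for lower bounds.

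Let $e_P$ and $e_N$ be the error probabilities of a learner on the two classes, averaged over its training data. Its error on an instance is

$$\mathrm{err}=\max_{\pi_M}\{\pi_Me_P+(1-\pi_M)e_N\},$$

where $\pi_M$ ranges over the values allowed by Assumption 1. We write $R(n)$ for the infimum, over all sizes of $D_U$ and all learners, of the supremum of err over instances satisfying both assumptions. The learner knows $\mathcal G$, $\beta$ and $k$. We write $R_{PN}(n)$ for the same minimax error when the training data are instead just $n$ labeled pairs $(X,Y)$ from the training distribution.

We will use two elementary inequalities:

$$\mathrm{err}\le2\,\mathrm E\,\ell_{p_D}(h,\eta),\tag{2}$$

$$\pi_De_P+\kappa(1-\pi_D)e_N\le\{2+\kappa(1-\pi_D)\}\,\mathrm{err}\qquad(1\le\kappa\le k).\tag{3}$$

The first follows from $\mathrm E\,\ell_{p_D}=\pi_De_P+k(1-\pi_D)e_N$ and $\pi_D\ge1/2$. The second follows by taking $\pi_M=1$ and then $1-\pi_M=\min\{1,\kappa(1-\pi_D)\}$.

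## 3. Related work

Earlier studies bear on two aspects of this problem. The first is the unknown and changing prior. Menon et al. [14] showed that the balanced error can be optimized without the prior. Charoenphakdee and Sugiyama [5] related prior shift in PUC to asymmetric costs, which is the idea behind Eq. (1). Nakajima and Sugiyama [15] treated an unknown test prior by density ratio estimation. Blanchard et al. [3] and S. Liu et al. [12] bounded the error on the unlabeled class, with sample sizes that grow as $(1-\pi_D)^{-2}$. These works do not determine the optimal error for each class.

The second aspect is sample complexity. Without shift, B. Liu et al. [11] obtained error $d/n$, up to a logarithm, for concept classes of VC dimension $d$. Mansouri and Ben-David [13] proved a nearly matching lower bound on the number of positives. By Eq. (2), the upper bound becomes $kd/n$ under shift. At the opposite extreme, learning without ever missing a negative is governed by the intersection closure of the positive regions [8,16]. Lee et al. [10] showed that a smooth reference distribution makes every VC class learnable from positives. Our results cover the range between symmetric and one-sided error, class by class.

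The closest characterization we know is that of Lee, Pernice, Rajaraman and Zadik [9]. They locate the minimax thresholds for recovering a set from an arbitrary family planted in Bernoulli noise. Their loss is symmetric, and their noise level is known.

Several of our tools are borrowed. Decompositions of a measure into concentrated components appear in the work of Austin [2] and Eldan [6]. We need a version that is computed from positive samples and converges geometrically. Lemma 1(a) is the duality argument of Bobkov and Götze [4]. The control of selection bias by mutual information in Lemma 3 follows Xu and Raginsky [17]. The exponential moment of the overlap in Lemma 6 is a classical quantity in detection theory [1,7].

## 4. Proposed method and theoretical analysis

### 4.1. Concentrated ensembles and the profile

A *design* is a finitely supported measure $Q$ on $\mathcal X$ of total mass at most one. Norms and inner products are those of $L^2(Q)$. To reserve the word "prior" for class priors, we call a finitely supported distribution $\mu$ on $\mathcal G$ an *ensemble*. Its mean is $m_\mu=\mathrm E_\mu\eta$. If $V$ is jointly distributed with $\eta\sim\mu$, we write $\mu_V$ and $m_V$ for the conditional law and conditional mean of $\eta$.

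**Definition 1.** An ensemble $\mu$ is *$t$-concentrated* on $Q$ if

$$\log\mathrm E_\mu\exp\langle u,\eta-m_\mu\rangle\le\frac{\|u\|^2}{4t}\quad\text{for every function }u.$$

The *profile* $\gamma(t)$ is the supremum of $B_Q(m_\mu)$ over all designs $Q$ and all $t$-concentrated ensembles $\mu$ whose members satisfy $B_Q(\eta)\le\beta$. □

Independent random labels on a shattered set are the basic example of a concentrated ensemble. Definition 1 asks only that each linear statistic be as concentrated as it would be under independence.

We write KL for relative entropy and $I$ for mutual information. We use the Gibbs variational formula

$$\log\mathrm E_\mu e^\phi=\max_\nu\{\mathrm E_\nu\phi-\mathrm{KL}(\nu\|\mu)\},\tag{4}$$

and the standard bound

$$I(S;V)\le\mathrm E\,\mathrm{KL}(\mathrm{law}(V|S)\,\|\,w)\quad\text{for every fixed law }w.\tag{5}$$

**Lemma 1.**

(a) $\mu$ is $t$-concentrated if and only if $t\|m_\nu-m_\mu\|^2\le\mathrm{KL}(\nu\|\mu)$ for all ensembles $\nu$. In that case $t\,\mathrm E\|m_V-m_\mu\|^2\le I(\eta;V)$ for every $V$.

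(b) Restricting $Q$ to a subset preserves $t$-concentration. Replacing $Q$ by $Q/c$, with $c\ge1$, turns it into $ct$-concentration. Moreover, $\gamma(t)/c\le\gamma(ct)\le\gamma(t)$.

(c) Every ensemble is $2$-concentrated. □

*Proof.* By Eq. (4), concentration means that $\langle u,m_\nu-m_\mu\rangle-\|u\|^2/(4t)\le\mathrm{KL}(\nu\|\mu)$ for all $u$ and $\nu$. Maximizing over $u$ gives the equivalence in (a). Averaging over $\nu=\mu_V$ gives its consequence. Part (b) follows from (a) and $B_{Q/c}=B_Q/c$. For (c), $|m_\nu-m_\mu|$ is pointwise at most the total variation distance between $\nu$ and $\mu$, and Pinsker's inequality applies. □

### 4.2. Iterative refinement of the likelihood ratio

In this subsection and the next, $Q$ is a design of total mass one. It will eventually be an empirical distribution dominated by $D_U$. For $m:\mathcal X\to[0,1]$, put

$$\pi(m)=\int(1-m)\,dQ,\qquad f(m)=\frac{1-m}{\pi(m)}.$$

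If the marginal is $Q$, positive samples follow $f(\eta)Q$. Thus $f(\eta)$ is the weight function that EL-PUC updates. All ensembles in these two subsections are supported on functions with $\pi(\eta)\ge1/3$. Hence $0\le f(\eta)\le3$ and $\|f(\eta)\|^2\le3$.

For $z=\eta$ or $z=f(\eta)$, define

$$\Delta^z(V)=\mathrm E\big\|\mathrm E[z|V]-\mathrm Ez\big\|^2,\qquad\mathcal E^z_t(\mu)=\sup_V\{t\Delta^z(V)-I(\eta;V)\},$$

where $V$ takes finitely many values. The nonnegative number $\mathcal E_t^z(\mu)$ measures how far $z$ is from being concentrated.

**Lemma 2.** The supremum is attained, and every finite-valued $V$ satisfies

$$t\Delta^z(V)-I(\eta;V)+\mathrm E\,\mathcal E^z_t(\mu_V)\le\mathcal E^z_t(\mu).\tag{6}$$

If $V$ attains $\mathcal E_t^\eta(\mu)$, then $\mu_V$ is almost surely $t$-concentrated. □

*Proof.* Choosing $V$ amounts to writing $\mu=\sum_vw_v\mu_v$. The objective is then $\sum_vw_v\varphi(\mu_v)$, where

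$$\varphi(\nu)=t\|\mathrm E_\nu z-\mathrm E_\mu z\|^2-\mathrm{KL}(\nu\|\mu).$$

This function is continuous on the simplex over the support of $\mu$. The convex hull of its graph is compact, so the supremum is attained.

For each value of $V$, generate $V'$ optimally for $\mu_V$. By orthogonality of martingale increments and the chain rule, the objective of the pair $(V,V')$ is the left side of Eq. (6). This proves the inequality. For an optimal $V$, it forces $\mathcal E_t^z(\mu_V)=0$.

It remains to show that $\mathcal E_t^\eta(\mu)=0$ implies concentration. Given $\nu$ on the support of $\mu$, write $\mu=w\nu+(1-w)\nu_w$ for small $w>0$. Then $\varphi(\nu_w)=O(w^2)$ and $w\varphi(\nu)+(1-w)\varphi(\nu_w)\le0$. Dividing by $w$ and letting $w\to0$ gives $\varphi(\nu)\le0$. Lemma 1(a) completes the proof. □

The optimal $V$ is generated from the unknown $\eta$, so a learner cannot observe it. The next lemma shows that one batch of positives provides a substitute.

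**Lemma 3.** Let $t>0$ and $0<\delta\le1/2$. Given $\eta\sim\mu$, let $S$ consist of $n_0\ge12t/\delta$ independent samples from $f(\eta)Q$. There is a finite-valued $W$, computed from $S$ and independent randomness, such that

$$\mathrm E\,\mathcal E^f_t(\mu_W)\le\tfrac12\,\mathcal E^f_{(1+6\delta)t}(\mu).\qquad\square$$

*Proof.* Write $f=f(\eta)$ and $\bar f=\mathrm Ef$. Let $V$ attain $\mathcal E_t^f(\mu)$, let $w$ be its law, and put $u_v=\mathrm E[f|V=v]-\bar f$. Define the scores

$$\sigma_v=t\{2\langle u_v,f-\bar f\rangle-\|u_v\|^2\}.$$

Let $\hat\sigma_v$ be obtained by replacing $\langle u_v,f\rangle$ with the average of $u_v$ over $S$. Then $\mathrm E[\hat\sigma_v|\eta]=\sigma_v$. Draw $W=v$ with probability proportional to $w_ve^{\hat\sigma_v}$.

We apply Eq. (4), Jensen's inequality, and then the equality case of Eq. (4) together with Eq. (5):

$$\mathcal E_t^f(\mu)=\mathrm E\sigma_V-I(\eta;V)\le\mathrm E\log\sum_vw_ve^{\sigma_v}\le\mathrm E\log\sum_vw_ve^{\hat\sigma_v}\le\mathrm E\hat\sigma_W-I(S;W).$$

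Since $\eta\to S\to W$ is a Markov chain, $I(S;W)=I(\eta;W)+I(S;W|\eta)$.

Fix $\eta$ and $v$. The difference $\hat\sigma_v-\sigma_v$ is a sum of $n_0$ independent copies of $y-\mathrm Ey$, where $y=2tu_v(X)/n_0$ and $|y|\le1$. The inequality $e^y\le1+y+y^2$ gives

$$\log\mathrm E[e^{\hat\sigma_v-\sigma_v}|\eta]\le n_0\mathrm Ey^2\le12t^2\|u_v\|^2/n_0\le\delta t\|u_v\|^2.$$

Conditionally on $\eta$, use Eq. (4) to compare the joint law of $(S,W)$ with the product of its marginals. This yields

$$\mathrm E[\hat\sigma_W-\sigma_W-\delta t\|u_W\|^2]\le I(S;W|\eta).$$

Combining these bounds, the conditional information cancels:

$$\begin{aligned}\mathcal E_t^f(\mu)&\le t\,\mathrm E\big[2\langle u_W,f-\bar f\rangle-(1-\delta)\|u_W\|^2\big]-I(\eta;W)\\&\le(1+2\delta)t\Delta^f(W)-I(\eta;W).\end{aligned}\tag{7}$$

For the last step, condition on $W$, complete the square, and use $1/(1-\delta)\le1+2\delta$.

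Equations (6) and (7) give $\mathrm E\,\mathcal E_t^f(\mu_W)\le2\delta t\Delta^f(W)$. The last expression in Eq. (7) is nonnegative, so using $W$ in the definition of $\mathcal E^f_{(1+6\delta)t}(\mu)$ shows that this quantity is at least $4\delta t\Delta^f(W)$. □

### 4.3. Accuracy without the class prior

Lemma 3 controls $f(\eta)$, whereas the loss depends on $\eta=1-\pi(\eta)f(\eta)$. The factor $\pi(\eta)$ is the unknown class prior, which need not be identifiable. The following lemma limits the resulting ambiguity.

**Lemma 4.** Suppose that $m,m':\mathcal X\to[0,1]$ both satisfy $\pi(\cdot)\ge1/3$ and $B_Q(\cdot)\le g\le1/6$. Then

$$\|m-m'\|\le13\|f(m)-f(m')\|+12g/k.\qquad\square$$

*Proof.* Abbreviate the corresponding quantities by $\pi,\pi',f,f'$, and assume by symmetry that $\pi\le\pi'$. For $A=\{km\le1-m\}$ we have

$$\int_Am\,dQ\le g/k,\qquad\int_Af\,dQ\ge\int_A(1-m)\,dQ\ge\tfrac13-g\ge\tfrac16.$$

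Since $\pi'f'\le1=\pi f+m$, we have $(\pi'-\pi)f\le m+\pi'(f-f')$. Integration over $A$ gives $\pi'-\pi\le6g/k+6\|f-f'\|$. Finally, $m-m'=\pi'(f'-f)+(\pi'-\pi)f$ and $\|f\|\le2$. □

For an ensemble $\nu$, let $\tilde\nu$ be the ensemble with $\tilde\nu(\eta)\propto\pi(\eta)\nu(\eta)$. Each of $\nu$ and $\tilde\nu$ has density at most 3 with respect to the other.

**Lemma 5.** Suppose that $B_Q(m_{\nu'})\le g$ for every $s$-concentrated ensemble $\nu'$ supported within the support of $\nu$. Then, with $t=10^4s$,

$$B_Q(m_\nu)\le18g+46k\sqrt{\mathcal E_t^f(\tilde\nu)/t}.\qquad\square$$

*Proof.* Since $B_Q\le1$, we may assume $g\le1/6$. Let $V$ attain $\mathcal E_s^\eta(\nu)$, and put $\Delta=\Delta^\eta(V)$. Then $I(\eta;V)\le s\Delta$, and Lemma 2 gives $B_Q(m_V)\le g$.

A tilde will refer to the joint law in which $\eta\sim\tilde\nu$ and $V$ has the same conditional law given $\eta$. By Eq. (5) and the density bound, $\tilde I(\eta;V)\le3I(\eta;V)$. Hence

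$$t\tilde\Delta^f(V)\le3s\Delta+\mathcal E_t^f(\tilde\nu).$$

The identity $\pi(\eta)f(\eta)=1-\eta$ gives $\tilde{\mathrm E}[f(\eta)|V]=f(m_V)$. Let $V'$ be an independent copy of $V$ under the original law. Then

$$\mathrm E\|f(m_V)-f(m_{V'})\|^2\le2\,\mathrm E\|f(m_V)-\tilde{\mathrm E}f(\eta)\|^2\le6\tilde\Delta^f(V).$$

Lemma 4 now yields

$$\Delta=\tfrac12\mathrm E\|m_V-m_{V'}\|^2\le1014\,\frac{3s\Delta+\mathcal E_t^f(\tilde\nu)}{t}+\frac{144g^2}{k^2}.$$

The coefficient of $\Delta$ on the right is below $1/2$. Therefore $k\sqrt\Delta\le46k\sqrt{\mathcal E_t^f(\tilde\nu)/t}+17g$. As $B_Q$ is $k$-Lipschitz, $B_Q(m_\nu)\le\mathrm EB_Q(m_V)+k\sqrt\Delta$, which proves the lemma. □

These lemmas give the upper bound.

**Theorem 1.** Under Assumptions 1 and 2, let $0<\varepsilon\le1/2$ and $L=\log(k/\varepsilon)$. Then

$$R(n)\le72\,\gamma\big(n/(CL^2)\big)+\varepsilon.$$

This bound is attained whenever $|D_U|\ge C(k/\varepsilon)(n^2+n/\beta)$, where the term $n/\beta$ is omitted if $\beta=0$. □

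*Proof.* Put

$$J=\lceil2\log_2(960k/\varepsilon)\rceil,\qquad t=\frac{n}{432J^2},\qquad s=10^{-4}t,\qquad g=2\gamma(2s).$$

*Step 1: a known finite marginal.* Fix a design $Q$ of mass one, and let

$$\Theta_Q=\{\eta\in\mathcal G:\ \pi(\eta)\ge1/3,\ B_Q(\eta)\le2\beta\}.$$

We claim that some rule, given $n$ samples from $f(\eta)Q$, has $\mathrm E\,\ell_Q\le18g+\varepsilon/4$ for all $\eta\in\Theta_Q$. Rules form a compact convex set, and the expected loss is affine and continuous in the rule. By the finite minimax theorem and compactness, it suffices to achieve this bound on average over an arbitrary ensemble $\mu$ on $\Theta_Q$.

Applying Lemma 1(b) to $Q/2$ shows that every $s$-concentrated ensemble $\nu$ on $\Theta_Q$ has $B_Q(m_\nu)\le g$. If $n<J$, then $s<2$, and Lemma 1(c) proves the claim without using the data.

Otherwise, split the sample into $J$ batches of size $\lfloor n/J\rfloor\ge216Jt$. Set $\delta=1/(6J)$ and $t_j=(1+1/J)^{J-j}t\le3t$. In round $j=1,\dots,J$, apply Lemma 3 with parameter $t_j$ and the $j$th batch to the conditional law of $\tilde\mu$ given $W_1,\dots,W_{j-1}$. Call the output $W_j$, and write $W=(W_1,\dots,W_J)$. Since $(1+6\delta)t_j=t_{j-1}$,

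$$\tilde{\mathrm E}\,\mathcal E_t^f(\tilde\mu_W)\le2^{-J}\mathcal E_{t_0}^f(\tilde\mu)\le9t\,2^{-J}.$$

Now run the same procedure when $\eta\sim\mu$. This expectation grows by at most a factor 3. Reweighting by $\pi(\eta)$ commutes with conditioning on $W$, so Lemma 5 applies to $\nu=\mu_W$ with $\tilde\nu=\tilde\mu_W$. Predict $N$ where $km_W>1-m_W$. By Jensen's inequality, the expected loss is

$$\mathrm EB_Q(m_W)\le18g+46k\sqrt{27\cdot2^{-J}}\le18g+\varepsilon/4.$$

*Step 2: an unknown marginal.* To classify $X$, let $Q$ be the empirical distribution of the $n^*=n+|D_U|+1$ points in $D_P$, $D_U$ and $X$. Apply the rule of Step 1 to $D_P$ and evaluate its output at $X$. By Eq. (2), it suffices to analyze the cost-weighted loss for $X\sim p_D$.

Shuffle these points into a list $x_1,\dots,x_{n^*}$. Given the list, the probability that $X$ and the members of $D_P$ occupy distinct positions $i_0,i_1,\dots,i_n$ is proportional to $\prod_{l=1}^n(1-\eta(x_{i_l}))$. This is the experiment of Step 1, with an independent test point from $Q$, conditioned on no position being drawn twice. If $\eta\in\Theta_Q$, the probability of a repeated position in that experiment is at most $3n^2/n^*$.

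By Chebyshev's inequality and the assumed size of $D_U$, the condition $\pi(\eta)\ge1/3$ fails with probability at most $C/|D_U|$. For $\beta>0$, the condition $B_Q(\eta)\le2\beta$ fails with probability at most $C/(\beta|D_U|)$. Here we use that $\min\{k\eta,1-\eta\}$ lies in $[0,1]$, has mean and variance at most $\beta$ under $p_D$, and sums to at most $n$ over $D_P$. For $\beta=0$, this condition holds almost surely.

The loss at a point is at most $k$, so these three events add at most $\varepsilon/4$. Equation (2) gives $\mathrm{err}\le72\gamma(2s)+\varepsilon$. Finally, $2s\ge n/(CL^2)$. □

### 4.4. Limits of every classifier

For the converse, we must show that positives do not reveal where the negatives of a concentrated ensemble lie. Definition 1 constrains only linear statistics, while a learner may use any statistic. The nonnegativity of $\eta$ closes this gap.

Let $\mathrm{Poi}(\phi Q)$ denote independent Poisson counts with means $\phi(x)Q(x)$. Its relative entropy with respect to $\mathrm{Poi}(\phi'Q)$ is $\int\{\phi\log(\phi/\phi')-\phi+\phi'\}dQ$. Suppose that $Q$ is a design, $\phi$ is a random function with values in $[0,1]$, and $T\sim\mathrm{Poi}(r\phi Q)$ given $\phi$. Put $q=\mathrm E\int\phi\,dQ$. Equation (5) with the reference law $\mathrm{Poi}(rqQ)$ gives

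$$I(\phi;T)\le rq\log(1/q).\tag{8}$$

**Lemma 6.** Let $\mu$ be $t$-concentrated on a design $Q$, with mean $m$ and $\|m\|>0$. If $r>0$ and $t\ge50r\log(e/\|m\|^2)$, then

$$\psi(r):=\log\mathrm E_{\mu\otimes\mu}e^{r\langle\eta,\eta'\rangle}\le\tfrac54r\|m\|^2.\qquad\square$$

*Proof.* Since $\psi(0)=0$, it suffices to prove $\psi'(r)\le\frac54\|m\|^2$ for every such $r$. Draw $(\eta,\eta')$ from the law $\mathbb P_r$ with density $e^{r\langle\eta,\eta'\rangle-\psi(r)}$ relative to $\mu\otimes\mu$. Put $q=\mathrm E\langle\eta,\eta'\rangle=\psi'(r)$. Convexity gives $q\ge\psi'(0)=\|m\|^2$.

Next draw $T\sim\mathrm{Poi}(r\eta\eta'Q)$. The factor $e^{-r\langle\eta,\eta'\rangle}$ in the Poisson probabilities cancels the tilt. Given $T$, the functions $\eta$ and $\eta'$ are therefore independent, with common law

$$\nu_T(\eta)\propto\mu(\eta)\prod_x\eta(x)^{T_x}.$$

In particular, $q=\mathrm E\|m_{\nu_T}\|^2$. We also have $\mathrm{KL}(\mathbb P_r\|\mu\otimes\mu)=rq-\psi(r)\le rq$. Together with Eq. (8), this gives

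$$2\,\mathrm E\,\mathrm{KL}(\nu_T\|\mu)=I((\eta,\eta');T)+\mathrm{KL}(\mathbb P_r\|\mu\otimes\mu)\le rq\log(e/q)\le tq/50.$$

By Lemma 1(a), $\mathrm E\|m_{\nu_T}-m\|^2\le q/100$. Thus $\sqrt q\le\|m\|+\sqrt q/10$, which implies $q\le\frac54\|m\|^2$. □

**Lemma 7.** Under the conditions of Lemma 6, let $0<s\le r/6$, $\eta\sim\mu$ and $Z\sim\mathrm{Poi}(s(1-\eta)Q)$. Let $V$ be discrete and conditionally independent of $Z$ given $\eta$. Then

$$\mathrm E\big\|\mathrm E[\eta|Z,V]\big\|^2\le\tfrac32\|m\|^2+\frac{6I(\eta;V)}{5r}.\qquad\square$$

*Proof.* Let $\eta'$ be a conditionally independent copy of $\eta$ given $(Z,V)$. The left side equals $q:=\mathrm E\langle\eta,\eta'\rangle$. Relative to $\mathbb P_*=\mathrm{Poi}(sQ)$, the likelihood of $Z$ is

$$\Lambda_\eta(Z)=e^{s\int\eta\,dQ}\prod_x(1-\eta(x))^{Z_x},\qquad\text{and}\qquad\mathrm E_*[\Lambda_\eta\Lambda_{\eta'}]=e^{s\langle\eta,\eta'\rangle}.$$

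Fix $V=v$ and put $\bar\Lambda=\mathrm E_{\mu_v}\Lambda_\eta$. Relative to $\mu_v\otimes\mu_v\otimes\mathbb P_*$, the triple $(\eta,\eta',Z)$ has density $\Lambda_\eta\Lambda_{\eta'}/\bar\Lambda$. Compare this with the probability density $\Lambda_\eta\Lambda_{\eta'}e^{-s\langle\eta,\eta'\rangle}$, under which $(\eta,\eta')$ has law $\mu_v\otimes\mu_v$. The relative entropy between the two is

$$s\,\mathrm E[\langle\eta,\eta'\rangle|V=v]-\mathrm E[\log\bar\Lambda|V=v].$$

The subtracted term is itself a relative entropy, so it is nonnegative. Discarding $Z$ and averaging over $v$ gives $I(\eta;\eta'|V)\le sq$. Hence $I(\eta;\eta')\le I(\eta;V)+sq$. By Eq. (4) and Lemma 6,

$$rq\le I(\eta;\eta')+\psi(r)\le I(\eta;V)+sq+\tfrac54r\|m\|^2.$$

The result follows from $r-s\ge5r/6$. □

We prove the lower bounds for PUC and for supervised learning together. Call $\mathcal G$ *prior-free* if

$$\eta\in\mathcal G,\ \ 0<\rho\le1\quad\Longrightarrow\quad\eta_\rho:=\frac{\rho\eta}{1-\eta+\rho\eta}\in\mathcal G.$$

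The function $\eta_\rho$ is the posterior obtained by keeping the likelihoods and multiplying the prior odds of the negative class by $\rho$. Every concept class is prior-free.

**Theorem 2.** Under Assumptions 1 and 2, let $0<\varepsilon\le1/2$ and $L=\log(k/\varepsilon)$.

(a) Even if the learner is given $p_D$,
$$R(n)\ge\frac{\gamma(CnL)-\varepsilon}{C\log k}.$$

(b) If $\mathcal G$ is prior-free, then
$$R_{PN}(n)\ge\frac{\gamma(CnL^2)-\varepsilon}{C\sqrt k\log k}.\qquad\square$$

*Proof.* Put $t=CnL$ in case (a) and $t=CnL^2$ in case (b), with $C$ sufficiently large. Take a pair $(Q,\mu)$ from the definition of $\gamma(t)$, with mean $m$ and value $g=B_Q(m)\ge\varepsilon$. If there is none, there is nothing to prove.

*Step 1: selecting one level.* Divide $Q$ by 4, and put $K=\lfloor\log_2k\rfloor$. Partition the domain into

$$A_j=\{2^{-j-1}<m\le2^{-j}\}\quad(0\le j<K),\qquad A_K=\{m\le2^{-K}\}.$$

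Some $A_j$ contributes at least $g/(8K)$ to $B_Q(m)$. Restrict $Q$ to this set. The ensemble remains $t$-concentrated, and its members still satisfy $B_Q(\eta)\le\beta$.

Put $\kappa=2^j$. Let $b=\int(1-m)dQ$ if $j=0$, and let $b=\int m\,dQ$ otherwise. For $j\ge1$, we have $\min\{km,1-m\}\le2\kappa m$ on $A_j$. In every case,

$$\kappa b\ge\frac g{16K},\qquad\kappa\int m\,dQ\le1,\qquad\lambda:=\log(e/b)=O(L).\tag{9}$$

*Step 2: a Poisson problem.* Put $s=100n$. Let $\rho=1$ in case (a) and $\rho=\kappa^{-1/2}$ in case (b), and set $w=\kappa\rho\ge1$. Draw $\eta\sim\mu$ and observe $Z_P\sim\mathrm{Poi}(s(1-\eta)Q)$. In case (b), also observe the conditionally independent counts $Z_N\sim\mathrm{Poi}(s\rho\eta Q)$. Use the loss in Eq. (1) with $w$ in place of $k$. If $M$ is the posterior mean of $\eta$, the Bayes risk is $\mathrm E\int\min\{wM,1-M\}dQ$. We show that it is at least $wb/16$.

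Suppose first that $j=0$, so that $w=\rho=1$. Equation (8) gives $I(\eta;Z_P)\le sb\log(1/b)$. In case (b), Eq. (5) with the reference $\mathrm{Poi}(sQ)$ gives $I(\eta;Z_N)\le sb$. The observations thus carry information at most $sb\lambda$. By Lemma 1(a), $\mathrm E\|M-m\|^2\le sb\lambda/t\le b/4$. The Bayes risk is at least

$$\mathrm E\int M(1-M)\,dQ=\int m(1-m)\,dQ-\mathrm E\|M-m\|^2\ge b/4.$$

Suppose next that $j\ge1$. Then $b^2\le\|m\|^2\le b/\kappa$. In case (a), apply Lemma 7 with $r=6s$ and constant $V$. In case (b), apply it with $r=10s\lambda$ and $V=Z_N$, for which Eq. (8) gives $I(\eta;Z_N)\le s\rho b\lambda$. Our choice of $t$ ensures $t\ge100r\lambda$, so the lemma applies and yields

$$\mathrm E\|M\|^2\le\frac{3b}{2\kappa}\ \ \text{in case (a)},\qquad\mathrm E\|M\|^2\le\frac{3b}{2\kappa}+\frac{\rho b}8\ \ \text{in case (b)}.$$

Put $a=\max\{1,w/2\}$. Then $a\le\kappa/2$, and $a\rho\le1$ in case (b). Hence $a\,\mathrm E\|M\|^2\le7b/8$ in both cases. Since $1\le a\le w$, we have the pointwise inequality $\min\{wM,1-M\}\ge aM(1-aM)$. The Bayes risk is therefore at least $ab/8\ge wb/16$.

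*Step 3: returning to samples.* For each $\eta$, form an instance whose positive and negative parts are

$$(1-\eta)Q+\delta_{x_0}\qquad\text{and}\qquad\rho\eta Q,$$

divided by their total mass, which lies in $[1,5/4]$. Its posterior is $\eta_\rho\in\mathcal G$, and it satisfies both assumptions. In case (a), its marginal is proportional to $Q+\delta_{x_0}$ and does not depend on $\eta$. Thus neither $D_U$ nor $p_D$ carries information.

Consider a learner with $\mathrm{err}\le R'$ on all these instances. Add an independent Poisson number of copies of $x_0$, with mean $s$, to $Z_P$. If at least $n$ points are observed in total, order them randomly and give the first $n$ to the learner. They have exactly its required sampling distribution.

By Chebyshev's inequality, there are fewer than $n$ points with probability at most $1/64$, for every $\eta$. In that event use $h=1$ if $j=0$, and $h=0$ otherwise. This adds at most $wb/64$ to the expected loss. Equations (3) and (9) now give

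$$\frac{wb}{16}\le\frac54\,\mathrm E[2+\kappa(1-\pi_D)]\,R'+\frac{wb}{64}\le\frac{15}4R'+\frac{wb}{64}.$$

So $R'\ge wb/80$. Finally, $wb\ge g/(16K)$ in case (a), and $wb\ge g/(16K\sqrt k)$ in case (b). Taking the supremum over $(Q,\mu)$ proves the theorem. □

Our main conclusions follow by comparing the two theorems.

**Theorem 3.** Under Assumptions 1 and 2, put $L=\log(2kn)$. Then

$$\frac{\gamma(n)}{CL^2}-\frac1n\le R(n)\le CL^2\gamma(n)+\frac1n.$$

If $\mathcal G$ is prior-free, then also

$$R(n)\le CL^5\Big\{\sqrt k\,R_{PN}(n)+\frac1n\Big\}.\qquad\square$$

*Proof.* Take $\varepsilon=1/(2n)$. The first statement follows from Theorem 1, Theorem 2(a) and Lemma 1(b). For the second, Lemma 1(b) shows that the profile value in Theorem 1 is at most $CL^4$ times the one in Theorem 2(b). The latter is at most $C\sqrt k\log k\,R_{PN}(n)+\varepsilon$. □

## 5. Evaluation on concept classes

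We now evaluate the profile for three models. Let $k\ge2$ and $d\ge1$ be integers. The domain consists of $x_0$ and $k$ disjoint windows of $d$ points each. The possible negative regions are as follows.

- $\mathcal G_1$: all subsets of the first window.
- $\mathcal G_2$: all sets contained in a single window.
- $\mathcal G_3$: all sets of at most $d$ window points.

Each class has VC dimension $d$. The class $\mathcal G_2$ describes a response of unknown shape in an unknown part of the sensor's range.

**Theorem 4.** For $n\ge kd$, up to factors polylogarithmic in $n$, the minimax errors $R(n)$ of $\mathcal G_1$, $\mathcal G_2$ and $\mathcal G_3$ are respectively

$$\frac dn,\qquad\frac{d+k\sqrt d}n,\qquad\frac{kd}n.$$

Moreover, $R_{PN}(n)\le2(d+k)/n$ for $\mathcal G_2$. □

*Proof. Lower bounds.* Let $t\ge kd$, and give each window point mass $1/(4t)$. An ensemble is then $t$-concentrated if $\log\mathrm Ee^{a\cdot(\eta-m)}\le|a|^2$ for all $a\in\mathbb R^{kd}$, where $|a|$ is the Euclidean norm. We check this by Hoeffding's lemma for three ensembles.

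1. Label the first window by independent fair coins. The logarithmic moment is at most $|a|^2/8$, and $B_Q(m)=d/(8t)$. This ensemble belongs to all three classes.
2. For $\mathcal G_2$, choose a window uniformly, and make each of its points negative independently with probability $d^{-1/2}$. The labels within the window contribute at most $|a|^2/8$. Each conditional mean has Euclidean norm one, so the choice of window contributes at most $|a|^2/2$. Here $m=1/(k\sqrt d)$ and $B_Q(m)\ge k\sqrt d/(8t)$.
3. For $\mathcal G_3$, split the points into $d$ groups of size $k$, and choose one negative uniformly and independently in each. The logarithmic moment is at most $|a|^2/2$. Here $m=1/k$ and $B_Q(m)\ge kd/(8t)$.

Theorem 2(a), with $\varepsilon$ a sufficiently small constant multiple of $n^{-2}$, gives the three lower bounds.

*Upper bounds.* For $\mathcal G_1$, predict $N$ on the points of the first window that are absent from $D_P$. Then $e_N=0$, and $e_P\le d/n$ because $p(1-p)^n\le1/n$.

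For $\mathcal G_3$, we use the theorem of B. Liu et al. [11], in the form restated in [13]. It says that $C\{d\log(1/\varepsilon)+\log(1/\delta)\}/\varepsilon$ positive and unlabeled samples give unshifted error at most $\varepsilon$ with probability $1-\delta$. The loss in Eq. (1) is at most $k$ times the unshifted error. Taking $\delta=\varepsilon$ and applying Eq. (2) gives the claim.

For $\mathcal G_2$, let $\mu$ be $t$-concentrated on any design, with $t\ge1$ and mean $m$. Fix $x$ and put $y=\min\{m(x),1-m(x)\}$. Points with $y<1/(kt)$ contribute at most $1/t$ to $B_Q(m)$, and we discard them. Lemma 1(a) with $V=\eta(x)$ gives $tQ(x)y/2\le y\log(e/y)$. Each remaining point therefore has mass at most $\omega=2\log(ekt)/t$.

Now let $V$ be the window containing the negative region, taking the first window if the region is empty. At most one window has probability above $1/2$, and it contributes at most $d\omega$. Let $A$ consist of the remaining points of the other windows. For $x\in A$, the variable $m_V(x)$ vanishes with probability at least $1/2$, so its second moment is at most twice its variance. Lemma 1(a) gives

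$$\mathrm E\|m_V1_A\|^2\le2(\log k)/t\le\omega.$$

The function $m_V1_A$ is supported on a set of mass at most $d\omega$. By the Cauchy–Schwarz inequality, $\int_Am\,dQ\le\sqrt d\,\omega$. Hence $\gamma(t)\le1/t+(d+k\sqrt d)\omega$, and Theorem 3 applies.

*Full labels.* For $\mathcal G_2$, predict $P$ everywhere if no negative is observed. Otherwise, predict $N$ on the window of an observed negative, except at observed positives. The expected missed negative mass is $(1-\pi_D)\pi_D^n\le1/n$. The expected rejected positive mass is at most $d/n$. Equation (2) completes the proof. □

For $\mathcal G_2$ with $d=k$ and $n=k^2$, the ratio $R(n)/R_{PN}(n)$ is at least $\sqrt k$ divided by a power of $\log k$. The exponent of $k$ in Theorem 3 therefore cannot be reduced.

## 6. Discussion

The class $\mathcal G_2$ explains where the square root comes from. A single labeled negative identifies its window. A PUC must instead notice a shortage of positives there. When each point is sampled about once, the shortage caused by $\sqrt d$ negative points is no larger than the ordinary fluctuation of the window's count. The learner then has to miss these negatives or reject a large part of many windows. This matters little when the prior is stable, but it dominates the error once $k>\sqrt d$.

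The setting of [18] places no restriction on $\pi_M$. Theorem 1 covers it whenever $1/k\le1-\pi_D\le1/2$, and err is then simply $\max\{e_P,e_N\}$. Theorem 2(a) also holds within this subfamily of instances, provided that $k\ge3$ and all functions in $\mathcal G$ equal one at some point $x_1$. To see this, add negative mass $2/k$ at $x_1$ before normalizing in Step 3. The total mass is then at most 2, and $\mathrm E[\kappa(1-\pi_D)]\le3$, so only the constants change.

The results have three limitations. They concern the worst marginal distribution, and a particular marginal may be easier. When the likelihoods overlap, they describe total error, and they do not determine the rate at which the excess over the Bayes error vanishes. Finally, the classifier of Theorem 1 is obtained by optimizing over ensembles. It is a benchmark for practical methods, and we make no claim about its running time.

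## 7. Conclusion

Under Assumptions 1 and 2, concentrated ensembles determine the minimax error of PUC with a shifting class prior, for every class of posterior functions, up to logarithmic factors and an additive $1/n$. Neither class prior is needed to attain this error. For prior-free classes, abundant unlabeled data replace negative labels at a cost of at most $\sqrt k$ to the same precision, and some classes incur this cost. Removing the logarithmic factors and finding efficient classifiers with these guarantees remain open.
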